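# The optimal competitive ratio of feasible methods for linear semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible method for linear semi-infinite programming must deduce infinitely many inequalities from finitely many evaluations of the coefficient functions and from bounds on their smoothness. We compare the number of evaluations it needs for accuracy $\varepsilon$ with the smallest number that suffices for the same instance. The best possible ratio is determined for every Hölder order $r$ and every dimension $d$ of a convex index set. It is bounded if $r\le1$, or if $d=1$ and $r\le2$. It has order $\log\log(1/\varepsilon)$ if $d=1$ and $r>2$, and order $\log(1/\varepsilon)$ in all other cases. One adaptive refinement algorithm attains all three bounds, with constants independent of the number of variables and without nondegeneracy assumptions. On cubes of dimension $d\ge2$ the one-dimensional answer persists outside a discrete set of orders, but fails at every even order $r\ge6$.

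## 1. Introduction

We consider the linear semi-infinite program

$$
\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad g(x,y):=a(y)^\top x+a_0(y)\ge0\quad\forall y\in Y. \tag{LSIP}
$$

Here $X\subset\mathbb R^n_+$ is a polytope, $a=(a_1,\dots,a_n)^\top$, and $Y\subseteq[0,1]^d$ is compact and convex with nonempty interior. Let $F$ be the feasible set and $v$ the optimal value. An *$\varepsilon$-solution* is a point $x\in F$ with $c^\top x\le v+\varepsilon$.

Such problems arise in one-sided approximation, filter design and robust optimization [1]. Imposing the constraint at finitely many indices usually gives infeasible points. Feasible points can be obtained by convexifying the lower level problem [2] or by restricting the right-hand side [3, 4]. Wang [5], the starting point of this paper, bounds the coefficient functions from below on a subdivision of an interval and refines the active subintervals. That algorithm is shown to terminate, but the amount of refinement is not estimated.

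Rates for related methods are known under regularity assumptions. Seidel and Küfer [6] prove quadratic convergence under the reduction ansatz and strong stability. Flinth, de Gournay and Weiss [7] obtain grids of logarithmic size for total variation problems under a nondegenerate source condition. Neither result compares an algorithm with the best one for the instance at hand.

Such comparisons exist in certified Lipschitz optimization, which is essentially the case $n=1$, $r=1$. See Hansen, Jaumard and Lu [8] for intervals, Bachoc, Cesari and Gerchinovitz [9] for all dimensions up to a logarithmic factor, and Zhao [10] for recent instance-wise bounds with and without noise.

In this paper we ask how close adaptive refinement can come to the best placement of evaluations, chosen with full knowledge of the instance. For coefficient functions of Hölder order $r$, the optimal ratio has the following order (Theorem 4.2).

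| Index set | $r\le1$ | $1<r\le2$ | $r>2$ |
|---|---|---|---|
| interval | $1$ | $1$ | $\log\log(1/\varepsilon)$ |
| worst convex set, $d\ge2$ | $1$ | $\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ |
| cube, $d\ge2$ | $1$ | $1$ | $\log\log(1/\varepsilon)$ if $r\notin\mathcal E_d$; $\log(1/\varepsilon)$ if $r=6,8,10,\dots$ |

The set $\mathcal E_d\subset\mathbb Q\cap(3,\infty)$ has finitely many points in each bounded interval. In particular, for twice continuously differentiable data on an interval, as in [5], one algorithm is optimal on every instance up to a constant factor.

The main step is a description of all evaluation sets that can prove feasibility. Outside a number of annuli proportional to the size of such a set, the slack function is controlled by its Taylor polynomials. The three regimes reflect how fast these polynomials can grow away from their centres.

Section 2 constructs the restriction and studies certificates of feasibility. Section 3 gives the algorithm and the upper bounds, and Section 4 gives the lower bounds. Section 5 concludes. Technical proofs are in the appendices.

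## 2. Restriction of the lower level problem

### 2.1. Feasible methods and certificates

Write $r=k+\gamma$ with an integer $k\ge0$ and $0<\gamma\le1$. For $f\in C^k(Y)$ put

$$
[f]=\sup_{y\ne y'}\frac{\|D^kf(y)-D^kf(y')\|}{|y-y'|^\gamma},
$$

where $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm on multilinear forms. Let $T_zf$ be the Taylor polynomial of degree $k$ at $z$. Since $Y$ is convex,

$$
\|D^j(f-T_zf)(y)\|\le[f]\,|y-z|^{r-j},\qquad 0\le j\le k. \tag{1}
$$

We are given bounds $L_0>0$ and $L_1,\dots,L_n\ge0$. Coefficient functions are *admissible* if $[a_i]\le L_i$ for all $i$. Put

$$
w(x)=L_0+\sum_{i=1}^nL_ix_i,\qquad f_x=g(x,\cdot)/w(x),
$$

so that $[f_x]\le1$. An *evaluation* at $z\in Y$ returns $T_za_0,\dots,T_za_n$.

A *feasible method* knows $X,Y,c,r$ and the $L_i$. It evaluates adaptively, possibly at random, and may announce a point of $X$ after each evaluation. Every announced point must be feasible, for all admissible coefficients and all random choices. Let $T(\varepsilon)$ be the number of evaluations made until an $\varepsilon$-solution is announced.

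**Definition 2.1.** A finite set $Z\subset Y$ *certifies* $x\in X$ if $x$ is feasible for all admissible coefficients whose Taylor polynomials on $Z$ agree with those of $a_0,\dots,a_n$. Let $N(\varepsilon)$ be the smallest size of a set that certifies some $\varepsilon$-solution.

A method cannot distinguish inputs that give the same answers. Hence $T(\varepsilon)\ge N(\varepsilon)\ge1$ in every run. A method tailored to the instance attains $N(\varepsilon)$.

We analyse instances that satisfy the following conditions for some $\delta\in(0,1)$ and $\sigma\in(0,1]$.

* **(A1)** $[a_i]\le(1-\delta)L_i$ for $i=0,\dots,n$.
* **(A2)** Some $\bar x\in X$ satisfies $c^\top\bar x\le v+1$ and $g(\bar x,\cdot)\ge\sigma\max_Xw$ on $Y$.

Condition (A1) says that the given bounds are not exactly tight, as is also assumed in [9]. Condition (A2) holds for some $\sigma$ whenever the Slater condition holds.

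For fixed $r,\delta,\sigma$, the *competitive ratio* on $Y$ is

$$
\mathcal R_Y(\varepsilon)=\inf_{\text{feasible methods}}\ \sup_{\text{instances}}\ \frac{\mathbb E\,T(\varepsilon)}{N(\varepsilon)}.
$$

The supremum is over all $n,X,c,L_i,a_i$ satisfying (A1) and (A2). Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,r,\delta$.

### 2.2. Construction of the inner approximation region

Let $S$ be the set of evaluated points and put $\rho_S(y)=\operatorname{dist}(y,S)$. Subdivide $Y$ into the closed Voronoi cells $V_z$, $z\in S$. For $y\in V_z$ define the affine function

$$
\ell(x;z,y)=T_z\big(g(x,\cdot)\big)(y)-2w(x)|y-z|^r .
$$

Lower bounds of this type are familiar in global optimization [11]. By (1),

$$
g(x,y)-3w(x)\rho_S(y)^r\le\ell(x;z,y)\le g(x,y)-w(x)\rho_S(y)^r. \tag{2}
$$

Thus $F$ contains the feasible set of

$$
\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad\ell(x;z,y)\ge0\quad\forall z\in S,\ y\in V_z. \tag{R-LSIP}
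$$

Let $U_S$ be its optimal value, with $U_S=\infty$ if it is infeasible. If $Y$ is a box and $r\le2$, it suffices to impose the constraints at the vertices of the cells, so this is a finite linear program. Section 3.4 treats the other cases.

**Lemma 2.2.** Suppose $U_S>\min_Xc^\top x$. There are at most $n+2$ pairs $(z_i,y_i)$ with $y_i\in V_{z_i}$, and weights $\mu_i\ge0$ of sum one, such that

$$
\sum_i\mu_i\,\ell(x;z_i,y_i)\le0\qquad\text{for all }x\in X\text{ with }c^\top x\le U_S. \tag{3}
$$

If (A2) holds and $\sum_i\mu_i\rho_S(y_i)^r=0$, then $U_S=v$.

*Proof.* Let $K=\{x\in X:c^\top x\le U_S\}$. The points with $c^\top x<U_S$ are dense in $K$, and each violates a constraint of (R-LSIP). Hence $\max_{x\in K}\min_{z,y}\ell(x;z,y)\le0$.

The convex hull of the functions $\ell(\cdot\,;z,y)$ is a compact set in a space of dimension $n+1$. By the minimax theorem, it has an element that is nonpositive on $K$. Carathéodory's theorem gives (3).

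If $\sum_i\mu_i\rho_S(y_i)^r=0$, then (2) and (3) show that $K$ has no Slater point. Slater points are dense in $F$, so $U_S=v$. ∎

### 2.3. Lower bounds forced by a certificate

The next lemma applies to every certificate, however it was found. It is proved in the appendix.

**Lemma 2.3.** Assume (A1), let $Z$ certify $x$, and put $f=f_x$.

1. For all $y\in Y$, we have $f(y)\gtrsim\operatorname{dist}(y,Z)^r$.
2. There is $K=K(d,r,\delta)\ge3$ with the following property. Let $y,z\in Y$ and $h=|y-z|>0$. If no $z'\in Z$ satisfies $h/K\le|z'-z|\le Kh$, then
$$
h^r\lesssim T_zf(y)\lesssim f(y).
$$

The lower bound in part 2 does not follow from Taylor's formula, because the remainder may exceed $f(y)$. It holds because the evaluations cannot exclude that all coefficients coincide with their Taylor polynomials at $y$.

## 3. Numerical method

### 3.1. Adaptive refinement algorithm

---

**Algorithm 1**

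* **S1.** Let $S_0$ be the set of vertices of $Y$ if $Y$ is an axis-parallel box, and a single point of $Y$ otherwise. Evaluate on $S=S_0$.
* **S2.** Solve (R-LSIP). If it is feasible, announce the best solution found so far. Stop if $U_S=\min_Xc^\top x$.
* **S3.** Compute the multipliers in (3). Stop if $\sum_i\mu_i\rho_S(y_i)^r=0$.
* **S4.** Draw one $y_i$ with probability proportional to $\mu_i\rho_S(y_i)^r$. Evaluate there, add the point to $S$, and return to S2.

---

The announced points are feasible and their values are nonincreasing. Under (A2), the algorithm stops only at an optimal solution. It does not use $\varepsilon$, $\delta$ or $\sigma$.

For $0<\eta\le1$, put $J(\eta)=2+\log_2(1/\eta)$ and

$$
\Lambda(\eta)=
\begin{cases}
1&\text{if }r\le1,\text{ or if }Y\text{ is a box and }r\le2,\\
\log_2J(\eta)&\text{if }Y\text{ is a box},\ r>2\text{ and }r\notin\mathcal E_d,\\
J(\eta)&\text{otherwise.}
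\end{cases}
$$

The set $\mathcal E_d$ is defined in Section 3.2, and $\mathcal E_1=\emptyset$.

**Theorem 3.1.** Assume (A1) and (A2). For every $0<\varepsilon\le1$, Algorithm 1 satisfies

$$
\mathbb E\,T(\varepsilon)\le C(d,r,\delta)\,\Lambda(\sigma\varepsilon)\,N(\varepsilon).
$$

We first remove the decision variables from the analysis. A *$\kappa$-chain* for a function $f\ge0$ is a sequence $y_1,\dots,y_M$ in $Y$ such that

$$
f(y_t)<\kappa\operatorname{dist}\big(y_t,S_0\cup\{y_1,\dots,y_{t-1}\}\big)^r\qquad(1\le t\le M).
$$

Let $M_\kappa(f)$ be the supremum of the lengths of such chains.

**Lemma 3.2.** Assume (A2). For every $\varepsilon$-solution $x$, Algorithm 1 satisfies $\mathbb E\,T(\varepsilon)\le|S_0|+2M_6(f_x)$.

*Proof.* Until an $\varepsilon$-solution is announced, $c^\top x\le U_S$. By (2) and (3),

$$
\sum_i\mu_if_x(y_i)\le3\sum_i\mu_i\rho_S(y_i)^r .
$$

Since $f_x\ge0$, the ratio $f_x(y)/\rho_S(y)^r$ at the drawn point has conditional mean at most $3$. It is therefore smaller than $6$ with conditional probability at least $1/2$. The draws for which this happens form a $6$-chain. Hence the expected number of draws is at most $2M_6(f_x)$. ∎

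This is a weighted form of the principle that every better point violates an active constraint, which underlies Clarkson's algorithm [12] and the witness set method [13].

### 3.2. Decomposition of the index set

For $z\in Y$ and an integer $j\ge0$, define the *shell*

$$
A(z,j)=\{y\in Y:\ 2^{-j-1}\le|y-z|_\infty\le2^{1-j}\}.
$$

**Lemma 3.3.** Assume (A1), let $Z$ certify $x$, and put $f=f_x$. There is a family of shells centred at points of $Z$ with the following properties.

1. Each $y\in Y\setminus Z$ can be assigned to a shell $A(z,j)$ of the family that contains it, with $2^{-j-1}<\operatorname{dist}_\infty(y,Z)\le2^{-j}$. In particular, $f(y)\gtrsim2^{-jr}$.
2. All but $O(|Z|)$ shells of the family are *quiet*, meaning that
$$
|y-z|^r\lesssim T_zf(y)\lesssim f(y)\qquad\text{for all }y\in A(z,j).
$$

On quiet shells only polynomials remain to be studied. For a polynomial $P$ of degree at most $k$ and $z\in Y$, define the *profile*

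$$
p(\rho)=\min\{P(y):y\in Y,\ |y-z|_\infty=\rho\}
$$

at all radii $\rho>0$ for which this set is nonempty.

**Lemma 3.4.** There are a finite set $\Theta(d,k)\subset\mathbb Q$ and a constant $B=B(d,k)$ such that the following holds for every box $Y$, every $z\in Y$ and every $P$. After removing at most $B$ intervals of the form $[\rho_0,4\rho_0]$, the set $\{\rho:p(\rho)>0\}$ splits into at most $B$ pieces. On each piece,

$$
B^{-1}\alpha\rho^\theta\le p(\rho)\le B\alpha\rho^\theta
$$

for some $\alpha>0$ and $\theta\in\Theta(d,k)$. If $d=1$ or $k\le2$, we can and do take $\Theta(d,k)=\{0,\dots,k\}$.

Both lemmas are proved in the appendix. We now set

$$
\mathcal E_d=\bigcup_{k\ge0}\big(\Theta(d,k)\cap(k,k+1]\big).
$$

Then $\mathcal E_1=\emptyset$, and $\mathcal E_d$ is a locally finite subset of $\mathbb Q\cap(3,\infty)$. If $r\notin\mathcal E_d$, every exponent $\theta$ in Lemma 3.4 differs from $r$.

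### 3.3. Complexity of the algorithm

**Lemma 3.5.** Assume (A1), let $Z$ certify $x$, and put $f=f_x$. For $0<\eta\le1$ and $\kappa>0$,

$$
M_\kappa(f+\eta)\le C(d,r,\delta,\kappa)\,\Lambda(\eta)\,|Z|.
$$

*Proof.* Constants in this proof may depend on $\kappa$. A $\kappa$-chain for $f+\eta$ satisfies

$$
|y_t-u|_\infty\gtrsim(f(y_t)+\eta)^{1/r}\qquad\text{for all }u\in S_0\cup\{y_1,\dots,y_{t-1}\}. \tag{4}
$$

This gives a packing bound: a cube of radius $R$ contains $O(1)$ chain points at which $f+\eta\gtrsim R^r$.

In particular, $O(|Z|)$ chain points satisfy $\operatorname{dist}_\infty(y_t,Z)\le\eta^{1/r}$. Discard them. Each remaining point is assigned to a shell with $2^{-j}>\eta^{1/r}$, and each shell receives $O(1)$ points. The chain therefore has length $O(|Z|J(\eta))$. This settles the last case in the definition of $\Lambda$.

The shells that are not quiet receive $O(|Z|)$ points in total. Fix $z\in Z$ and retain only the points assigned to quiet shells centred at $z$. It remains to show that there are $O(\Lambda(\eta))$ of them.

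Let $P=T_zf$, let $p$ be its profile, and put $\rho_t=|y_t-z|_\infty$. The points of $Y$ at this distance from $z$ all lie in the shell of $y_t$. Hence

$$
\rho_t^r\lesssim p(\rho_t)\le P(y_t)\lesssim f(y_t),\qquad \eta^{1/r}<\rho_t\le1. \tag{5}
$$

Each interval $[\rho_0,4\rho_0]$ contains the radii of $O(1)$ points. When using Lemma 3.4, we may therefore ignore the removed intervals and work on a single piece.

*Case 1: $r\le1$.* Here $P$ is constant. Let $R$ be the largest of the $\rho_t$. By (5), $P\gtrsim R^r$, and so $f(y_t)\gtrsim R^r$ for every $t$. The packing bound leaves $O(1)$ points.

*Case 2: $Y$ is a box and $1<r\le2$.* Here $P$ is affine. Put $D=\operatorname{dist}_\infty(z,S_0)$. Some coordinate $z_i$ is at distance at least $D$ from both ends of its range.

First consider the points with $\rho_t<D$, and let $R$ be their largest radius. Replacing the $i$th coordinate of such a point by $z_i\pm R$ gives two points of $Y$ at distance exactly $R$ from $z$ in the maximum norm. The point $y_t$ lies between them, so

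$$
f(y_t)\gtrsim P(y_t)\ge p(R)\gtrsim R^r .
$$

There are $O(1)$ such points.

If $\rho_t\ge D$, then $\operatorname{dist}_\infty(y_t,S_0)\le2\rho_t$. By (4) and (5), $p(\rho_t)\asymp\rho_t^r$. On a piece of Lemma 3.4 this means $\alpha\rho_t^{\theta-r}\asymp1$. Since $\theta\ne r$, the radii in that piece have bounded ratios. Again there are $O(1)$ points.

*Case 3: $Y$ is a box and $r\notin\mathcal E_d$.* Fix a piece and put

$$
u_t=\log_2(1/\rho_t),\qquad e_t=\frac1r\log_2(\alpha\rho_t^{\theta-r}),\qquad\beta=\frac{r-\theta}r\ne0.
$$

Then $e_t-e_s=\beta(u_t-u_s)$, and (5) gives $e_t\ge-O(1)$. For $s<t$, (4) and (5) give $\rho_s+\rho_t\gtrsim\rho_t2^{e_t}$. Thus there is a constant $C_0\ge1$ such that

$$
e_t>C_0\quad\Longrightarrow\quad u_t-u_s\ge e_t/2\quad\text{for all }s<t. \tag{6}
$$

The points with $e_t\le C_0$ have their $u_t$ in an interval of bounded length, so there are $O(1)$ of them.

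Let $s<t$ index two of the other points. If $\beta>0$, then (6) gives $e_t\ge(1+\beta/2)e_s$. If $\beta<0$, it gives $e_s\ge(1+|\beta|/2)e_t$. These values therefore increase or decrease geometrically. Apart from the first, they satisfy

$$
1<e_t\le2u_t\le(2/r)\log_2(1/\eta).
$$

Their number is $O(\log J(\eta))$. ∎

*Proof of Theorem 3.1.* Let $Z$ certify an $\varepsilon$-solution $x$, with $|Z|=N(\varepsilon)$. Let $x^*$ be optimal. By (A2), the point $x_\varepsilon=(1-\varepsilon)x^*+\varepsilon\bar x$ is an $\varepsilon$-solution with $f_{x_\varepsilon}\ge\sigma\varepsilon$.

Let $x'$ be the convex combination of $x$ and $x_\varepsilon$ with weights proportional to $1/w(x)$ and $1/w(x_\varepsilon)$. It is an $\varepsilon$-solution. Since $g$ and $w$ are affine in $x$,

$$
f_{x'}=\tfrac12(f_x+f_{x_\varepsilon})\ge\tfrac12(f_x+\sigma\varepsilon). \tag{7}
$$

Lemma 3.2 gives $\mathbb E\,T(\varepsilon)\le2^d+2M_{12}(f_x+\sigma\varepsilon)$. Lemma 3.5 completes the proof. ∎

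For $r\le2$ on a cube, the complexity also has an explicit form, which is proved in the appendix.

**Corollary 3.6.** Let $Y=[0,1]^d$, $r\le2$ and $0<\varepsilon\le1$, and assume (A1) and (A2). Then Algorithm 1 satisfies

$$
\mathbb E\,T(\varepsilon)\asymp N(\varepsilon)\asymp\inf_x\ \sum_G\int_G\Big(\frac{w(x)}{g(x,y)}\Big)^{\dim G/r}dy .
$$

The infimum is over $\varepsilon$-solutions. The sum is over all nonempty faces $G$ of $Y$, including $Y$, and each vertex contributes $1$.

### 3.4. Remarks

**A stopping test.** Let $U_S^-\le v$ be the value of the relaxation obtained by replacing $-2w(x)$ with $+w(x)$ in $\ell$. Let $x^+$ solve (R-LSIP) and let $x^-$ solve the relaxation. Then $g(x^+,\cdot)\ge w(x^+)\rho_S^r$ and $g(x^-,\cdot)\ge-2w(x^-)\rho_S^r$. Their convex combination with weights proportional to $2w(x^-)$ and $w(x^+)$ is feasible. With $W=\max_Xw/\min_Xw$, this gives

$$
U_S-U_S^-\le(1+2W)(U_S-v).
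$$

The test $U_S-U_S^-\le\varepsilon$ thus succeeds once $U_S\le v+\vartheta\varepsilon$, where $\vartheta=1/(1+2W)$. The point $\vartheta x'+(1-\vartheta)x^*$ is a $\vartheta\varepsilon$-solution whose normalized slack is at least $(\vartheta/W)f_{x'}$. By Lemmas 3.2 and 3.5, Theorem 3.1 also holds for this stopping time, with a constant that depends in addition on $W$.

**Finite subproblems.** If $\sigma\varepsilon$ is known, every subproblem can be made a finite linear program. Put $\eta=\sigma\varepsilon/4$. Choose finitely many of the functions $\ell(\cdot\,;z,y)$ that approximate all the others within $\eta L_0$ on $X$, and require them to be at least $\eta w(x)$. This preserves feasibility and uses no evaluations. By (7), $f_{x'}-\eta\ge f_{x'}/2$, so the proof goes through with $\kappa$ doubled.

**A deterministic version.** One may evaluate at all points in (3), much as [5] refines all active subintervals. Every iteration then extends a $6$-chain. The bound of Theorem 3.1 holds for the number of iterations, and each iteration uses at most $n+2$ evaluations.

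## 4. Test problems and lower bounds

All problems in this section have the form

$$
\min_{0\le x\le1}\ x\quad\text{s.t.}\quad x+a_0(y)\ge0\quad\forall y\in Y, \tag{8}
$$

with $L_0=1$ and $L_1=0$. One evaluation will certify the optimal solution $x=0$, but its location will be hard to find.

Let $h_0=1/2$ and $0<h_{j+1}\le h_j/64$. For a word $\omega\in\{-1,1\}^j$ put

$$
t_\omega=\tfrac12+2\sum_{i=1}^j\omega_ih_i,\qquad I_\omega=[t_\omega-h_j,\ t_\omega+h_j].
$$

The two intervals of the next level inside $I_\omega$ are disjoint and lie within $3h_{j+1}$ of $t_\omega$. The same series defines $t_\omega$ for infinite words. These points form a Cantor set $\mathcal C$. We write $\omega|j$ for the prefix of length $j$.

**Lemma 4.1.** There are $\tau=\tau(r,\delta)>0$ and $c_1=c_1(d,r,\delta)>0$ with the following property. For $0\le t\le1$, let $\xi(t)\in Y$ have first coordinate $t$, and let $P_t$ be a polynomial of degree at most $k$ depending continuously on $t$. Suppose that:

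* **(H1)** For $t\in\mathcal C$, we have $P_t(\xi(t))=0$ and $P_t(y)\ge|y-\xi(t)|^r$ on $Y$.
* **(H2)** The differences $P_t-P_{t'}$ depend only on the first coordinate $y_1$. If $\omega$ has length $j$ and $\omega'$ extends it by one letter, then $|P_{t_{\omega'}}-P_{t_\omega}|\le\tau h_j^r$ for $y_1\in I_\omega$.

Then $\mathcal R_Y(\varepsilon)\ge m/2$ whenever $\varepsilon<c_1h_m^r$.

*Proof.* Fix a smooth function $\chi$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. For an infinite word $\omega$, define

$$
a_0=P_{1/2}+\sum_{j\ge0}B_j,\qquad B_j=\chi\Big(\frac{y_1-t_{\omega|j}}{h_j}\Big)\big(P_{t_{\omega|j+1}}-P_{t_{\omega|j}}\big).
$$

By (H2) and equivalence of norms on polynomials, $|B_j^{(i)}|\le C_r\tau h_j^{r-i}$ for $i\le k+1$. Hence the series converges in $C^k$.

The derivative $B_j^{(k+1)}$ vanishes unless $h_j/2\le|y_1-t_{\omega|j}|\le h_j$. These sets are disjoint, and $|y_1-t_\omega|\le2h_j$ on the $j$th one. The $(k+1)$st derivative of each partial sum is therefore at most $2C_r\tau|y_1-t_\omega|^{\gamma-1}$ in absolute value. Integration gives $[a_0]\le4C_r\tau/\gamma$. Choose $\tau$ so that this is at most $1-\delta$.

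At $\xi(t_\omega)$, the Taylor polynomials of the partial sums telescope and converge to $P_{t_\omega}$. By (1) and (H1), every admissible function with this Taylor polynomial is nonnegative. Thus $v=0$ and $N(\varepsilon)=1$. Condition (A2) holds with $\bar x=1$.

A feasible method must evaluate at some point with $y_1\in I_{\omega|m}$ before it announces an $\varepsilon$-solution $x$. Otherwise all evaluated points are at distance at least $h_m/2$ from $\xi(t_\omega)$. Lemma 2.3 would then give $x=f_x(\xi(t_\omega))\ge c_1h_m^r>\varepsilon$.

Choose the first $m$ letters of $\omega$ uniformly at random and fix the others. After each evaluation at $y$, reveal the shortest prefix $\omega|j$, $j\le m$, with $y_1\notin I_{\omega|j}$. If there is none, reveal $\omega|m$. In the first case the revealed prefix determines the answer to the evaluation.

Until $m$ letters are known, the unrevealed random letters therefore remain uniform given the history. If $j$ letters are known, the next evaluation reveals more than $i$ new letters only if $y_1\in I_{\omega|j+i}$, and this has probability at most $2^{-i}$. Each evaluation thus reveals at most two new letters in conditional expectation. All $m$ letters must be revealed, so at least $m/2$ evaluations are needed on average. ∎

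**Problem 1** ($Y=[0,1]^d$, $r>2$). Take

$$
\xi(t)=(t,0,\dots,0),\qquad P_t(y)=A|y-\xi(t)|^2,\qquad A=d^{(r-2)/2}.
$$

Then (H1) holds. The difference in (H2) is at most $6Ah_jh_{j+1}$, so we may take $h_{j+1}=\lambda h_j^{r-1}$ with a small constant $\lambda$. Since $\log(1/h_m)\lesssim(r-1)^m$, we obtain $\mathcal R_Y(\varepsilon)\gtrsim\log\log(1/\varepsilon)$.

**Problem 2** ($Y=[0,1]^d$, $d\ge2$, $r\ge6$ even). Put $s=y_1^2-y_2$ and $\xi(t)=(t,t^2,0,\dots,0)$, and take

$$
P_t(y)=A\Big((y_1-t)^r-s^{r/2}+2s^2+\sum_{i\ge3}y_i^2\Big).
$$

The terms $y_1^r$ cancel, and $s^2$ has degree $4$. Hence $\deg P_t\le r-1=k$.

On $Y$ we have $|s|\le1$, so $2s^2-s^{r/2}\ge s^2$. Also $|y_2-t^2|\le|s|+2|y_1-t|$. Thus (H1) holds for a large $A=A(d,r)$.

The difference in (H2) is at most $2Ar(2h_j)^{r-1}h_{j+1}$. We may take $h_{j+1}=\lambda h_j$ with a small constant $\lambda$, and obtain $\mathcal R_Y(\varepsilon)\gtrsim\log(1/\varepsilon)$.

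**Problem 3** (a curved index set, $d\ge2$, $r>1$). Take $h_{j+1}=\lambda h_j$ with $\lambda\le1/64$ and $\lambda^{r-1}\le1/4$. Until $\lambda$ is fixed at the end, all constants are independent of it.

Let $\omega$ have length $j$. On $I_\omega$ minus its two subintervals of the next level, $\operatorname{dist}(u,\mathcal C)\asymp|u-t_\omega|+h_{j+1}$. The set $\mathcal C$ has measure zero. Summing over the extensions of $\omega$ gives

$$
\int_{I_\omega}\operatorname{dist}(u,\mathcal C)^{r-2}du\lesssim h_j^{r-1},\qquad
\int_{|u-t_\omega|\le2h_{j+1}}\operatorname{dist}(u,\mathcal C)^{r-2}du\lesssim h_{j+1}^{r-1}. \tag{9}
$$

Define a convex $C^1$ function on $[0,1]$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''=c_2\operatorname{dist}(\cdot,\mathcal C)^{r-2}$ almost everywhere. Here $c_2=c_2(r)>0$ is small enough that $\varphi'\le1/2$.

We claim that

$$
\varphi(s)-\varphi(t)-\varphi'(t)(s-t)\gtrsim|s-t|^r\qquad(t\in\mathcal C,\ 0\le s\le1). \tag{10}
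$$

Distances between distinct points of $\mathcal C$ lie in $\bigcup_i[3h_i,5h_i]$. If $|u-t|$ avoids all the intervals $[2h_i,6h_i]$, it follows that

$$
|u-t|/6\le\operatorname{dist}(u,\mathcal C)\le|u-t|.
$$

Put $b=|s-t|$. The range $[b/16,b/2]$ meets at most one interval $[2h_i,6h_i]$, in a set of length at most $b/3$. Hence $\varphi''(u)\gtrsim b^{r-2}$ on a set of length at least $5b/48$ between $t$ and $s$, on which $|s-u|\ge b/2$. Taylor's formula in integral form proves (10).

Now take

$$
Y=\{y\in[0,1]^d:y_2\ge\varphi(y_1)\},\qquad\xi(t)=(t,\varphi(t),0,\dots,0),
$$

$$
P_t(y)=A\Big(y_2-\varphi(t)-\varphi'(t)(y_1-t)+\sum_{i\ge3}y_i\Big).
$$

For $t\in\mathcal C$ and $y\in Y$, (10) gives

$$
P_t(y)/A\gtrsim\big(y_2-\varphi(y_1)\big)+|y_1-t|^r+\sum_{i\ge3}y_i\gtrsim|y-\xi(t)|^r .
$$

Thus (H1) holds for a large $A=A(d,r)$. Moreover,

$$
P_t-P_{t'}=A\int_t^{t'}\varphi''(u)(y_1-u)\,du .
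$$

By (9), the difference in (H2) is $O(\lambda^{r-1}h_j^r)$. Fixing $\lambda$ small enough gives (H2), and hence $\mathcal R_Y(\varepsilon)\gtrsim\log(1/\varepsilon)$.

We can now state the classification.

**Theorem 4.2.** Fix $d\ge1$, $r>0$, $\delta\in(0,1)$ and $\sigma\in(0,1]$. As $\varepsilon\to0$,

$$
\sup_Y\mathcal R_Y(\varepsilon)\asymp
\begin{cases}
1&\text{if }r\le1,\text{ or if }d=1\text{ and }r\le2,\\
\log\log(1/\varepsilon)&\text{if }d=1\text{ and }r>2,\\
\log(1/\varepsilon)&\text{if }d\ge2\text{ and }r>1,
\end{cases}
$$

where the supremum is over convex bodies $Y\subseteq[0,1]^d$. For the cube with $d\ge2$,

$$
\mathcal R_{[0,1]^d}(\varepsilon)\asymp
\begin{cases}
1&\text{if }r\le2,\\
\log\log(1/\varepsilon)&\text{if }r>2\text{ and }r\notin\mathcal E_d,\text{ in particular if }2<r\le3,\\
\log(1/\varepsilon)&\text{if }r\in\{6,8,10,\dots\}.
\end{cases}
$$

Algorithm 1 attains every upper bound. Every lower bound holds already for $n=1$.

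*Proof.* The upper bounds follow from Theorem 3.1. The ratio is always at least $1$. Problem 1 gives the doubly logarithmic lower bounds. Problems 3 and 2 give the logarithmic lower bounds for convex sets and for cubes, respectively. ∎

## 5. Conclusion

We have determined, for convex index sets of every dimension and for every Hölder order, how much a feasible method must lose by not knowing where to evaluate. The loss does not grow with the number of decision variables. On an interval it is bounded exactly when $r\le2$. In higher dimensions it depends on the boundary of the index set and, on cubes, on arithmetic properties of $r$.

One case of the finer classification on cubes remains open. If $r\in\mathcal E_d$ is not an even integer $\ge6$, we only show that the ratio lies between $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. The bounds count evaluations and subproblems, not arithmetic operations, and the dependence of the constants on $d,r,\delta$ has not been optimized.

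## 6. Appendices

### Proof of Lemma 2.3

*Part 1.* Fix a smooth function $\psi$ supported in the open unit ball, with $\psi(0)>0$ and $[\psi]\le1$ on $\mathbb R^d$. Let $\rho=\operatorname{dist}(y,Z)$. We may assume $\rho>0$. The coefficients

$$
a_i-\delta L_i\rho^r\psi\big((\cdot-y)/\rho\big)
$$

are admissible and agree with $a_i$ near $Z$. Hence $x$ is feasible for them. Their constraint at $y$ gives $f(y)\ge\delta\psi(0)\rho^r$.

*Part 2.* We use a logarithmic cutoff. Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta(0)=0$ and $\zeta=1$ outside $(-1/2,1/2)$. Put $\nu=1/\ln K$ and

$$
\phi(u)=\zeta\big(\nu\ln(|u-z|/h)\big),\qquad\phi(z)=1.
$$

Then $\phi(y)=0$, and $\phi=1$ near $Z\cup\{z\}$. Also $\|D^j\phi(u)\|\le C\nu|u-z|^{-j}$ for $1\le j\le k+1$, where $C$ denotes constants depending only on $d,r$.

Let $R=a_i-T_za_i$, so that $[R]=[a_i]$. We claim that

$$
[\phi R]\le(1+C\nu)[R]. \tag{11}
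$$

Write $D^k(\phi R)=\phi D^kR+H$, with $H=0$ if $k=0$. The Leibniz rule and (1) give

$$
\|H(u)\|\le C\nu[R]\,|u-z|^\gamma,\qquad\|DH(u)\|\le C\nu[R]\,|u-z|^{\gamma-1}.
$$

Take $u,u'\in Y$ with $|u'-z|\le|u-z|$. If $|u-u'|\ge|u-z|/2$, use the first bound. Otherwise the segment from $u$ to $u'$ stays at distance at least $|u-u'|$ from $z$, and we use the second. In both cases,

$$
\|H(u)-H(u')\|\le C\nu[R]\,|u-u'|^\gamma .
$$

For the other term, (1) gives

$$
\|(\phi D^kR)(u)-(\phi D^kR)(u')\|\le[R]\,|u-u'|^\gamma+|\phi(u)-\phi(u')|\,[R]\,|u'-z|^\gamma .
$$

The last summand vanishes if $u'=z$. Otherwise,

$$
|\phi(u)-\phi(u')|\le C\nu\ln\Big(1+\frac{|u-u'|}{|u'-z|}\Big)\le\frac{C\nu}\gamma\Big(\frac{|u-u'|}{|u'-z|}\Big)^\gamma .
$$

This proves (11).

Choose $K$ so large that $(1+C\nu)(1-\delta)\le1-\delta/2$. The coefficients $\tilde a_i=T_za_i+\phi\,(a_i-T_za_i)$ satisfy (A1) with $\delta/2$ and agree with $a_i$ near $Z$. Hence $Z$ certifies $x$ for them too. Their normalized slack at $y$ is $T_zf(y)$, and $\operatorname{dist}(y,Z)\ge h/2$. Part 1 gives $T_zf(y)\gtrsim h^r$.

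Finally, (1) and part 1 for the original coefficients give $T_zf(y)\le f(y)+h^r\lesssim f(y)$. ∎

### Proof of Lemma 3.3

The count is of the kind used for well-separated pair decompositions [14]. All distances here are in the maximum norm.

Choose nested sets $Z_0\subseteq Z_1\subseteq\dots\subseteq Z$ such that $Z_j$ is maximal among the subsets with pairwise distances greater than $2^{-j}$. Every point of $Z$ is within $2^{-j}$ of $Z_j$. Take the shells $A(z,j)$ with $j\ge0$ and $z\in Z_j$.

If $2^{-j-1}<\operatorname{dist}_\infty(y,Z)\le2^{-j}$, then $y\in A(z,j)$ for some $z\in Z_j$. Together with Lemma 2.3, this proves part 1.

Let $b(z')$ be the first $j$ with $z'\in Z_j$. Fix an integer $q$ with $2^q>4K\sqrt d$. Call the shell $A(z,j)$ *crowded* if some $z'\in Z$ satisfies

$$
|b(z')-j|\le q,\qquad|z'-z|_\infty\le2^{q-j}.
$$

Each $z'$ accounts for at most $2q+1$ values of $j$. For each of them it accounts for $O(1)$ centres, because $Z_j$ is separated. Thus there are $O(|Z|)$ crowded shells.

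Suppose $A(z,j)$ is not crowded. Every $z'\in Z_{j+q}$ within $2^{q-j}$ of $z$, including $z$ itself, then has $b(z')<j-q$. Since $Z_{j-q}$ is separated, $z$ is the only such point.

Now let $z''\in Z$ be within $2^{q-j-1}$ of $z$. It is within $2^{-j-q}$ of a point of $Z_{j+q}$, and that point must be $z$. Hence no point of $Z$ has its distance from $z$ in $(2^{-j-q},2^{q-j-1}]$. By the choice of $q$, part 2 of Lemma 2.3 applies to every $y\in A(z,j)$, so the shell is quiet. ∎

### Proof of Lemma 3.4

We use the following elementary fact. For $\rho>0$ and $\zeta\in\mathbb C$,

$$
\tfrac12\max(\rho,|\zeta|)\le|\rho-\zeta|\le2\max(\rho,|\zeta|)\qquad\text{unless }\rho\in[\,|\zeta|/2,\ 2|\zeta|\,]. \tag{12}
$$

*The cases $d=1$ and $k\le2$.* We show that there is a list of boundedly many polynomials in $\rho$, of degree at most $k$, such that each value $p(\rho)$ is attained by one of them. Factoring these polynomials and applying (12) then proves the assertion.

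For $d=1$, take $P(z\pm\rho)$.

For $k\le2$, the set $\{y\in Y:|y-z|_\infty=\rho\}$ is a finite union of boxes. Each bound on the $i$th coordinate is either a bound of $Y$ or one of $z_i\pm\rho$. Choose a minimizer in a face of smallest possible dimension of one of these boxes.

The gradient of $P$ in the free coordinates of that face vanishes at the minimizer. The Hessian in those coordinates is nonsingular, since otherwise $P$ would be constant along a line leading to a smaller face. The free coordinates therefore solve a nonsingular linear system whose right-hand side is affine in $\rho$. For each of the at most $5^d$ patterns of free and fixed coordinates, the resulting value is a polynomial in $\rho$ of degree at most $k$.

*The general case.* We use the semialgebraic case of the preparation theorem [15]:

> For every semialgebraic function $\Phi:\mathbb R^m\times\mathbb R\to\mathbb R$, there is a finite cover of $\mathbb R^{m+1}$ by semialgebraic sets on each of which
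> $$\Phi(\pi,\rho)=A(\pi)\,|\rho-\zeta(\pi)|^\theta\,u(\pi,\rho).$$
> Here $\theta\in\mathbb Q$ and the real semialgebraic functions $A,\zeta,u$ depend only on the set, and $|u-1|<1/2$.

We need this formula only where $\rho\ne\zeta(\pi)$. Let $\pi$ consist of the coefficients of $P$, the point $z$ and the bounds of the box. By the Tarski–Seidenberg theorem, $p(\rho)$, extended by zero where undefined, is a single semialgebraic function of $(\pi,\rho)$ that depends only on $d$ and $k$.

Apply the theorem to this function, and then use (12) for each fixed $\pi$. The assertion follows, with $\Theta(d,k)$ consisting of $0$ and the finitely many exponents $\theta$. ∎

### Proof of Corollary 3.6

Write $I(f)=\sum_G\int_Gf^{-\dim G/r}$. We prove two inequalities:

* $I(f_x)\lesssim|Z|$ whenever $Z$ certifies $x$;
* $M_6(f_x)\lesssim I(f_x)$ for every $x\in F$.

With Lemma 3.2 and $N(\varepsilon)\le T(\varepsilon)$, they imply the corollary.

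*First inequality.* Fix a face $G$ of dimension $e\ge1$. The part of $G$ assigned to a shell $A(z,j)$ has measure $O(2^{-je})$, and $f_x\gtrsim2^{-jr}$ there. Each shell therefore contributes $O(1)$ to the integral. The shells that are not quiet contribute $O(|Z|)$ in total.

Fix $z$ and apply Lemma 3.4 to $T_zf_x$. The removed intervals meet $O(1)$ shells. On a fixed piece, a quiet shell $A(z,j)$ contributes

$$
O\Big(\big(\alpha2^{-j(\theta-r)}\big)^{-e/r}\Big).
$$

This quantity is bounded for every quiet shell that meets the piece, because $p(\rho)\gtrsim\rho^r$ there. Since $\theta\ne r$, these terms belong to a geometric progression with ratio different from $1$, so their sum is $O(1)$. Summing over pieces, centres and faces proves the first inequality.

*Second inequality.* A finite $6$-chain for $f_x$ is also one for $f=f_x+\eta$ when $\eta>0$ is small, and $I(f)\le I(f_x)$. Put

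$$
h_t=\frac{(f(y_t)/6)^{1/r}}{2\sqrt d}.
$$

In the maximum norm, $y_t$ is at distance greater than $2h_t$ from the vertices of $Y$ and from all earlier chain points.

Move every coordinate of $y_t$ that is within $2h_t$ of $\{0,1\}$ to the nearer endpoint, and let each other coordinate vary by at most $h_t$. This gives a cube $Q_t$ of side $2h_t$ in a face $G_t$ of positive dimension. For $u\in Q_t$, the reflected point $2y_t-u$ lies in $Y$. Since $T_{y_t}f$ is affine and $f\ge0$,

$$
f(u)\le f(u)+f(2y_t-u)\le2f(y_t)+2|u-y_t|^r\lesssim h_t^r .
$$

By the separation of the chain, a given $u$ lies in $O(1)$ cubes $Q_t$ with $h_t$ in any one dyadic range. For a face $G$ of dimension $e\ge1$, summing a geometric series gives

$$
\sum_{t:\,G_t=G}h_t^{-e}\,\mathbf 1_{Q_t}(u)\lesssim f(u)^{-e/r}.
$$

Integrating over $G$ and summing over the faces bounds the length of the chain by $O(I(f))$. ∎
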